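\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

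\title{The Price of Identifying the Active Dimension\\ in PAC-Bayesian Multi-Index Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Gibbs posterior for the multi-index model can satisfy an oracle inequality over all active dimensions at once, as shown by Steffen, M.\,F. (arXiv:2303.13474). We ask whether it can also select the true dimension, and we prove that no prior achieves both. Every Gibbs posterior with such an oracle inequality and inverse temperature $O(n)$ overestimates the dimension, along a subsequence, in a fixed well-specified model with a smooth link function and a nearly uniform design. For $d$ indices and links of regularity $\alpha\ge d+2$, the smallest remainder in the oracle inequality that allows consistent selection is exactly of order $n^{-2\alpha/(2\alpha+d)}$. The obstruction is specific to posteriors: after a projection step based on the covariates, the dimension is selected consistently and the remainder is still of order $\log(n)/n$.
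\end{abstract}

\noindent\textbf{Keywords:} multi-index model, PAC-Bayesian, oracle inequality, model selection consistency, lower bound

\section{Introduction}

Consider i.i.d.\ observations $(\X_i,Y_i)_{i=1,\dots,n}$ from the regression model
\[
Y=F(\X)+\eps,\qquad \E[\eps\mid\X]=0,
\]
with covariates $\X\in\R^p$. In a multi-index model \citep{li}, the regression function is described by a triplet $(d,\Theta,f)$ consisting of a dimension $d$, a matrix $\Theta\in\R^{d\times p}$ and a measurable link function $f\colon\R^d\to\R$. We write $H$ both for the triplet and for the function $f(\Theta\,\cdot)$, and $d(H)$ for its first component. The \emph{active dimension} $d^*$ is the least $d\ge1$ for which some triplet satisfies $F(\X)=H(\X)$ a.s. The empirical risk and the excess risk are
\[
R_n(H)\coloneqq\frac1n\sum_{i=1}^n\big(Y_i-H(\X_i)\big)^2,\qquad \cE(H)\coloneqq\E\big[(H(\X)-F(\X))^2\big].
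\]
A prior $\pi$ on the triplets and an inverse temperature $\lambda>0$ determine the Gibbs posterior $\hat\rho$ and the \emph{Gibbs estimator} $\hat F$ through
\begin{equation}\label{eq:gibbs}
\frac{\mathrm{d}\hat\rho}{\mathrm{d}\pi}(H)\propto\exp\big(-\lambda R_n(H)\big),\qquad \hat F\sim\hat\rho,\qquad \hat d\coloneqq d(\hat F),
\end{equation}
see \citet{catoni}. This includes the ordinary and the fractional Bayesian posteriors for Gaussian noise of known variance.

Extending the single-index results of \citet{ab}, \citet{steffen} constructed a prior for which $\cE(\hat F)$ obeys an oracle inequality over all dimensions, sparsity patterns and resolution levels. For prediction, it therefore costs nothing not to know $d^*$. The method also reports a dimension $\hat d$, which a user will read as an estimate of $d^*$. In this paper we ask whether that reading is justified and, if not, whether a different prior would justify it.

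The existing theory would suggest a positive answer. The active dimension on its own can be estimated consistently \citep{xia}. \citet{glv} and \citet{yp} show that posteriors discard oversized models under prior anti-concentration conditions. \citet{jt} obtain adaptive rates together with consistent variable selection for Gaussian process priors, assuming a Gaussian design and a regression function that is not too smooth. For density estimation, \citet{obl} prove that such a posterior does not underestimate the dimension of the relevant subspace, and they conjecture that it does not overestimate it either. In the other direction, \citet{yang} showed that consistent selection in linear regression is incompatible with the minimax rate $1/n$. That conflict disappears once a factor $\log n$ is conceded, as it is in Steffen's bound.

\medskip

We show that the answer is negative for every prior. A Gibbs estimator with an oracle inequality of this type overestimates $d^*$ under some fixed distribution with a smooth link function and a design density as close to uniform as we wish. Consistency on a class of links can be restored only by raising the remainder of the oracle inequality, even for parametric models, to the nonparametric rate of that class. We determine this price up to constants. We also show that Steffen's own prior can miss $d^*$ by an arbitrary amount under an exactly uniform design.

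The cause is a superfluous covariate that is weakly correlated with a fine detail of the link function. The detail is too small to be learnt from the responses, but the covariate is a cheap proxy for it, and the oracle inequality forces the posterior to take this proxy. The same gain is available with $d^*$ indices, because the dependence of the proxy on the indices can be learnt from the covariates alone. A posterior makes almost no use of this information. We construct a projection step which does, and which selects $d^*$ consistently while preserving the oracle inequality.

In this respect our result is related to the examples of \citet{rr} and \citet{rbgk}, in which Bayesian estimators of a functional fail because they ignore an ancillary part of the model. Those examples rest on rough nuisance parameters, whereas our link function may have any prescribed regularity. Lower bounds that hold for all priors, but concern other loss functions, were obtained by \citet{hrs}.

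\medskip

Section~\ref{sec:construction} recalls the prior and introduces the projection step. Section~\ref{sec:results} contains the results and Section~\ref{sec:proofs} their proofs.

\section{Construction of the estimators}\label{sec:construction}

We first recall the models of \citet{steffen}. Let $\psi_0=\phi$ and $\psi_1=\psi$ be a continuously differentiable Daubechies scaling function and wavelet \citep{daub}. Fix $N\in\N$ such that both are supported in $[-N+1,N-1]$, and let $L$ be the largest of the supremum norms of $\phi,\psi,\phi',\psi'$. Set
\[
\Psi_l(y)\coloneqq2^{l_1d/2}\prod_{i=1}^d\psi_{l_{3,i}}(2^{l_1}y_i-l_{2,i}),\qquad l=(l_1,l_2,l_3)\in\N_0\times\Z^d\times\{0,1\}^d .
\]
For $M\in\N_0\cup\{\infty\}$, the set $\mathcal Z_M^d$ contains all $l$ with $l_1\le M$ and $\|l_2\|_\infty\le2^{l_1}N$, where $l_3=0$ is allowed only if $l_1=0$. For $f=\sum_{l\in\mathcal Z^d_\infty}\beta_l\Psi_l$ we use the norms
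\[
\|f\|_{\mathcal B}\coloneqq L^d\sum_l2^{l_1(d/2+1)}|\beta_l|\qquad\text{and}\qquad\|f\|_{\alpha}\coloneqq\sup_l2^{l_1(\alpha+d/2)}|\beta_l| .
\]
The first norm bounds $f$ and its partial derivatives uniformly. The second is the wavelet form of the H\"older--Zygmund norm, and $\mathcal H_d^\alpha(\xi)$ denotes its ball of radius $\xi$. Let $\mathcal F_{d,M}(\xi)$ be the set of expansions over $\mathcal Z_M^d$ with $\|f\|_{\mathcal B}\le\xi$. For $I=I_1\times\dots\times I_d$ with non-empty $I_i\subseteq\{1,\dots,p\}$, put $\|I\|\coloneqq\sum_i|I_i|$. Let $\mathcal S_d(I)$ be the set of matrices whose $i$-th row is a Euclidean unit vector supported in $I_i$.

Fix $C\ge1$. Steffen's prior $\pi^\circ$ draws $d\le p$, then $\|I\|$ and $M\le n$, with weights proportional to $10^{-d}$, $10^{-\|I\|}$ and $10^{-M}$. It then draws $I$, $\Theta\in\mathcal S_d(I)$ and the coefficients of $f\in\mathcal F_{d,M}(C+1)$ uniformly. The approximation error of the model $(d,I,M)$ is
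\[
\cE^*_{d,I,M}\coloneqq\min\big\{\cE(f(\Theta\,\cdot))\bigm|\Theta\in\mathcal S_d(I),\ f\in\mathcal F_{d,M}(C)\big\}.
\]

\medskip

The projection step takes an estimator $\hat F$ with $|\hat F|\le C+1$, an independent sample of size $n\ge2$ and a tolerance $t\in[\log(pn)/n,1]$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. With the covering numbers $\mathcal N(\mathcal G,\cdot)$ in the supremum norm, define
\[
\mathfrak c(\mathcal G)\coloneqq\sum_{k\in\Z}4^{-k}\log\mathcal N(\mathcal G,2^{-k}).
\]
For $d\le p$ let $\mathcal G_d\coloneqq\mathcal H_d^{2+d/2}(\xi_d)$, where $\xi_d\in2^{\Z}$ is maximal subject to $\mathfrak c(\mathcal G_d)\le nt$. Let $\mathcal M_d$ be the set of $d\times p$ matrices with entries in $(pn)^{-2}\Z\cap[-1,1]$, of which at most $nt/\log(pn)$ are non-zero.

For each $d\le p$ and $\Theta\in\mathcal M_d$ we minimise $\|\hat F-g(\Theta\,\cdot)\|_n$ over the compact convex set $\mathcal G_d$. Clipping the resulting function at $\pm(C+1)$ gives a candidate $G_{d,\Theta}$, which does not depend on the responses in the second sample. The candidate is \emph{accepted} if
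\begin{equation}\label{eq:accept}
R_n(G_{d,\Theta})\le R_n(\hat F)+\Xi_0t,
\end{equation}
with a constant $\Xi_0$ specified in Theorem~\ref{thm:projection}. The estimator $\tilde F$ is an accepted candidate with minimal $d$, or $\hat F$ if there is none. We put $\tilde d\coloneqq d(\tilde F)$.

Summarising a Bayesian fit by a projection onto smaller models is an established practice, see \citet{hc}. Regressing a fit from one sample on part of the covariates in a second sample is also the idea behind the test of \citet{lkss}.

\section{Oracle inequalities and consistency}\label{sec:results}

We work under the conditions of \citet{steffen}, with fixed constants $K,C\ge1$ and $\sigma,\Gamma>0$. Probabilities refer to the data and to the draw in \eqref{eq:gibbs}. Except in Theorem~\ref{thm:projection}, $p$ is fixed.

\begin{assumption}\label{ass}
Almost surely, $\|\X\|_\infty\le K$, $|F(\X)|\le C$ and $\E[|\eps|^k\mid\X]\le\frac{k!}2\sigma^2\Gamma^{k-2}$ for all $k\ge2$.
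\end{assumption}

Set $\lambda^\circ\coloneqq n/\big(8(2C+1)(\Gamma\vee(2C+1))+2(2C+1)^2+8\sigma^2\big)$. By \citet[Theorem~2]{steffen}, for $n$ above an absolute constant and $x>0$, the Gibbs estimator for $(\pi^\circ,\lambda^\circ)$ satisfies
\begin{equation}\label{eq:oracle}
\cE(\hat F)\le\min_{d,I,M\le n}\Big(3\cE^*_{d,I,M}+\frac{\Xi}{n}\big(\|I\|\log(pn)+4^dN^d2^{dM}\log(Cn)+x\big)\Big)
\end{equation}
with probability at least $1-2\e^{-x}$, where $\Xi$ depends only on $C,K,\Gamma,\sigma$. Our lower bound requires much less than \eqref{eq:oracle}.

\begin{defn}\label{def}
An estimator has \emph{oracle rate} $t_n$ if, for every fixed model $(d,I,M)$,
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\P}\P\big(\cE(\hat F)>A(\cE^*_{d,I,M}+t_n)\big)=0,
\]
where the supremum runs over all distributions satisfying Assumption~\ref{ass}. It is \emph{consistent} on a class of distributions if $\P(\hat d=d^*)\to1$ for each member of the class.
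\end{defn}

Thus \eqref{eq:oracle} implies the oracle rate $\log(n)/n$. Let $\mathcal P_{d^*}^\alpha(\xi)$ be the class of distributions satisfying Assumption~\ref{ass} for which $\X$ has a Lebesgue density, the active dimension is $d^*$, and
\[
F(\X)=f^*(\Theta^*\X)\quad\text{with}\quad\Theta^*(\Theta^*)^\top=I_{d^*\times d^*},\quad f^*\in\mathcal H^\alpha_{d^*}(\xi),\quad\|f^*\|_{\mathcal B}\le C .
\]
Our main result is the following.

\begin{thm}\label{thm:main}
Let $1\le d^*<p$, $\alpha\ge d^*+2$, $0\le\gamma<d^*/6$ and $\xi,\eta,\Lambda>0$. Let $(\pi_n)$ be any sequence of priors and $0<\lambda_n\le\Lambda n$. Suppose that the Gibbs estimator has an oracle rate $t_n$ with
\begin{equation}\label{eq:toofast}
\liminf_{n\to\infty}\ t_n\,n^{\frac{2\alpha+2\gamma}{2\alpha+d^*-4\gamma}}=0 .
\end{equation}
Then there is a distribution in $\mathcal P^\alpha_{d^*}(\xi)$, not depending on $n$, under which
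\[
\limsup_{n\to\infty}\P(\hat d>d^*)=1 .
\]
It can be chosen such that $\X$ has a density $q$ on $[0,1]^p$ with $\|q-1\|_{C^\gamma}\le\eta$, the index $\Theta^*\X$ is uniform on $[0,1]^{d^*}$, and $\eps\sim\mathrm N(0,\sigma_0^2)$ is independent of $\X$. Here $\sigma_0\le\sigma\wedge\Gamma$ is any prescribed value with $2\Lambda\sigma_0^2<1$. If the priors are supported on uniformly bounded functions, then $2\Lambda\sigma_0^2=1$ is allowed as well.
\end{thm}

We comment on the scope of the theorem.
\textbf{1)} The exponent in \eqref{eq:toofast} is less than one. Hence every Gibbs estimator with $\lambda_n=O(n)$ that satisfies \eqref{eq:oracle} is inconsistent, however large $\alpha$ is. Larger constants or further logarithmic factors in \eqref{eq:oracle} make no difference.
\textbf{2)} The priors may depend on $n$, $\alpha$ and $d^*$, may be hierarchical and may impose orthogonal rows. The case $2\Lambda\sigma_0^2=1$ includes correctly specified Bayesian posteriors.
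\textbf{3)} Along the subsequence, the posterior mass of $\{d\le d^*\}$ tends to zero. So the posterior mode and median of $d$ fail too.
\textbf{4)} An oracle rate already follows from the prior mass condition commonly used to prove adaptation, see Lemma~\ref{lem:posterior}(c). Minimax rates over smoothness classes alone do not imply it.
\textbf{5)} Data-dependent priors are not covered, and neither are joint priors that couple $F$ with the design density. We do not know whether the bound $d^*/6$ can be raised.

\medskip

For $\gamma=0$, that is for continuous design densities, condition \eqref{eq:toofast} is sharp.

\begin{thm}\label{thm:sharp}
Let $1\le d^*<p$, $\alpha\ge d^*+2$ and $\xi>0$. A Gibbs estimator with $\lambda_n=O(n)$ that has oracle rate $t_n$ and is consistent on $\mathcal P^\alpha_{d^*}(\xi)$ exists if and only if
\[
\liminf_{n\to\infty}\ t_n\,n^{\frac{2\alpha}{2\alpha+d^*}}>0 .
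\]
\end{thm}

The prior $\pi^\circ$ also fails for a second reason, which has nothing to do with the design. It allows the rows of $\Theta$ to coincide, and a link function can be much simpler as a function of several copies of the same index.

\begin{thm}\label{thm:poly}
For every $D\in\N$ there are $k\in\N$ and $a>0$ with the following property. If Assumption~\ref{ass} holds, $\X$ is uniform on $[0,1]^p$ with $p\ge k$, and $F(x)=ax_1^k$, then the Gibbs estimator for $(\pi^\circ,\lambda^\circ)$ satisfies $\P(\hat d>D)\to1$, although $d^*=1$.
\end{thm}

The projection step avoids the price in Theorem~\ref{thm:sharp}. Its guarantee is non-asymptotic and allows $p\gg n$. We write $\|\Theta^*\|_0$ for the number of non-zero entries of $\Theta^*$.

\begin{thm}\label{thm:projection}
Grant Assumption~\ref{ass} and let $\tau>0$. There are constants $\Xi_0$, depending on $C,K,\Gamma,\sigma$, and $\Xi_1$, depending also on $\tau$, such that the following holds with probability at least $1-\e^{-nt}$.
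\begin{enumerate}
\item[(a)] $\cE(\tilde F)\le(1+\tau)\cE(\hat F)+\Xi_1t$.
\item[(b)] Suppose that $F(\X)=f^*(\Theta^*\X)$ with $\Theta^*\in[-1,1]^{d\times p}$ and $f^*\in\mathcal H_d^{2+d/2}(\xi)$. Then $\tilde d\le d$, provided that $nt\ge\|\Theta^*\|_0\log(pn)\vee c_d\xi^2$. The constant $c_d$ depends only on $d$, $N$ and the wavelet.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Compute the Gibbs estimator for $(\pi^\circ,\lambda^\circ)$ from $n$ observations, and apply the projection step with $t=p^2\log(pn)/n$ to $n$ further observations. Then $\tilde F$ has oracle rate $\log(n)/n$. It is consistent on $\mathcal P^\alpha_{d^*}(\xi)$ simultaneously for all $d^*\le p$, $\alpha\ge2+d^*/2$ and $\xi>0$.
\end{cor}

By part (a), $\tilde F$ in fact inherits the whole of \eqref{eq:oracle}, also under misspecification. The leading constant becomes $3(1+\tau)$ and a term of order $t$ is added. Thus, on the classes of Theorem~\ref{thm:sharp}, one estimator that knows none of $d^*,\alpha,\xi$ has an oracle rate which beats that of every consistent Gibbs estimator by a power of $n$.

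\section{Proofs}\label{sec:proofs}

The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line. We first collect three facts about the wavelet models.

Let $V_j$ be the space of finite linear combinations of the functions $\prod_i\phi(2^jy_i-k_i)$, $k\in\Z^d$. Since the shifts of $\phi$ reproduce linear polynomials, there are univariate $\chi_0,\chi_1\in V_0$ with $\chi_0(y)=1$ and $\chi_1(y)=y$ on $[0,1]$. For $g\in V_j$ set $\Pi g\coloneqq\sum_{l\in\mathcal Z^d_\infty}\langle g,\Psi_l\rangle\Psi_l$. Only levels $l_1\le j$ contribute. The basis functions omitted from $\mathcal Z^d_\infty$ vanish on $[0,1]^d$, so $\Pi g=g$ on this cube, and everywhere if $g$ is supported in it. From $|\langle g,\Psi_l\rangle|\le c2^{-l_1d/2}\|g\|_\infty$ we get
\begin{equation}\label{eq:norms}
\|\Pi g\|_\alpha\le c2^{j\alpha}\|g\|_\infty,\qquad\|\Pi g\|_{\mathcal B}\le c2^{j(d+1)}\|g\|_\infty .
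\end{equation}

Next, for $\alpha>1$ the elements of $\mathcal H_d^\alpha(\xi)$ are $c\xi$-Lipschitz, and the classical entropy bound
\begin{equation}\label{eq:entropy}
\log\mathcal N(\mathcal H^\alpha_d(\xi),s)\le c(\xi/s)^{d/\alpha}
\end{equation}
holds. Indeed, take the least $J\ge0$ with $\xi2^{-J\alpha}\le s$, drop the levels above $J$, and round the coefficients of level $j\le J$ to multiples of $s2^{j-J-jd/2}$. The uniform error is at most $cs$, and the logarithm of the number of outcomes is at most $c\sum_{j\le J}2^{jd}(J-j+1)\le c2^{Jd}$.

Finally, fix $(d,I,M)$ and let $H^*=f(\Theta\,\cdot)$ with $\Theta\in\mathcal S_d(I)$ and $f\in\mathcal F_{d,M}(C)$. The model has a fixed number of parameters, which enter in a Lipschitz manner and are uniformly distributed under $\pi^\circ$. Therefore, for large $n$ and uniformly in $H^*$,
\begin{equation}\label{eq:mass}
\pi^\circ\big(\|H-H^*\|_\infty\le1/n\big)\ge n^{-c}.
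\end{equation}
Here and below, supremum norms of functions of $x$ are taken over $[-K,K]^p$, or over $[0,1]^p$ when the design lives there.

We also need two lemmata, which are proved in Section~\ref{sec:aux}. The first collects standard posterior bounds in the manner of \citet{ggv}. Put
\[
\Delta(H)\coloneqq R_n(H)-R_n(F)=\|H-F\|_n^2-2\langle\eps,H-F\rangle_n .
\]

\begin{lem}\label{lem:posterior}
Grant Assumption~\ref{ass}. In (a) and (b), let $\pi(\cU)>0$ and $\cE\le r$ on $\cU$ for some $r\ge1/n$. In (b) and (c), let $\lambda=\lambda^\circ$ and let the priors be supported on functions bounded by $C+1$.
\begin{enumerate}
\item[(a)] For all $\lambda,x>0$, we have $\int\e^{-\lambda\Delta}\dd\pi\ge\pi(\cU)\e^{-\lambda xr}$ with probability at least $1-(1+2\sigma)/x$.
\item[(b)] For every measurable set $\mathcal A$ of triplets,
\[
\P(\hat F\in\mathcal A)\le\frac c{nr}+\frac{\e^{2\lambda r}}{\pi(\cU)}\int_{\mathcal A}\e^{-\lambda\cE/2}\dd\pi .
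\]
\item[(c)] Let $nt_n\to\infty$. Suppose that, for each fixed model, $\pi_n(\|H-H^*\|_\infty^2\le t_n)\ge\e^{-cnt_n}$ for large $n$ and all $H^*$ in the model. Then the Gibbs estimator has oracle rate $t_n$.
\end{enumerate}
\end{lem}

The second lemma is an optimistic bound of the kind studied by \citet{sst}.

\begin{lem}\label{lem:norms}
Let $\mathcal D$ be a class of functions bounded by $B$, and let $\tau\in(0,1]$ and $x>0$. With probability at least $1-\e^{-x}$, all $g\in\mathcal D$ satisfy
\[
\E[g(\X)^2]\le(1+\tau)^3\|g\|_n^2+c\,\frac{\mathfrak c(\mathcal D)+1+x}{n},
\]
where $c$ depends only on $B$ and $\tau$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}

We perturb the link function and the design density with the same random signs, a device taken from \citet{rtlv}. As in \citet{agk}, perturbations on a sequence of disjoint cubes are combined into a single distribution. Our alternatives are not statistically indistinguishable. Instead of the usual testing argument, we compare two posteriors directly.

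Write $d=d^*$ and $x=(u,v,z)\in[0,1]^d\times[0,1]\times[0,1]^{p-d-1}$, and let $w(v)\coloneqq2v-1$. Choose $j_0$ and a $d$-variate $b\in V_{j_0}$ with support in $(0,1)^d$ and $\int b>0$. Choose an infinitely differentiable $\tilde b$ with support in $(0,1)^d$ such that
\begin{equation}\label{eq:bumps}
\int b\int b\tilde b=2\int b^2 .
\end{equation}
For a dyadic cube $Q=2^{-i}(k+[0,1]^d)$ put $b_Q\coloneqq b(2^i\cdot-k)\in V_{j_0+i}$ and $\tilde b_Q\coloneqq\tilde b(2^i\cdot-k)$.

We use cubes $E_j\coloneqq[2^{-k_j},2^{1-k_j}]^d$, where $1=k_0<k_1<\dots$ will be chosen recursively, and amplitudes $a_j\coloneqq2^{-j}a_0$. Start with $f_0\coloneqq a_0b_{E_0}$ and $q_0\coloneqq1$. At stage $j\ge1$, divide $E_j$ into dyadic cubes $Q$ of side length $h$, choose signs $\omega=(\omega_Q)$ and set
\[
f_j\coloneqq f_{j-1}+a_jh^\alpha\sum_Q\omega_Qb_Q,\qquad
q_j(x)\coloneqq q_{j-1}(x)+a_jh^\gamma w(v)\sum_Q\omega_Q\tilde b_Q(u).
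\]
By \eqref{eq:norms} and $\alpha\ge d+2$, each of
\[
\|f_j-f_{j-1}\|_\alpha,\quad\|f_j-f_{j-1}\|_{\mathcal B},\quad\big\|\Pi\big((f_j-f_{j-1})\otimes\chi_0\big)\big\|_{\mathcal B},\quad\|q_j-q_{j-1}\|_{C^\gamma}
\]
is at most $ca_j$, with $c$ independent of $E_j$, $h$ and $\omega$. We fix $a_0>0$ so small that, whatever the choices at the individual stages,
\begin{equation}\label{eq:small}
\|f_j\|_\alpha\le\xi,\qquad\|f_j\|_{\mathcal B}\vee\|\Pi(f_j\otimes\chi_0)\|_{\mathcal B}\le\frac C2,\qquad\|q_j-1\|_{C^\gamma}\le\eta\wedge\frac12 .
\end{equation}
As $\int_0^1w=0$, each $q_j$ is a probability density under which $u$ is uniform. Let $\P_j$ be the distribution with design density $q_j$, regression function $f_j(u)$ and $\mathrm N(0,\sigma_0^2)$ noise. It satisfies Assumption~\ref{ass}.

\begin{lem}\label{lem:step}
Given the stages $0,\dots,j-1$ and the cube $E_j$, there are $h$, $\omega$ and $n_j\ge j$ such that $\P_j(\hat d\le d)\le1/j$ at sample size $n_j$.
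\end{lem}

\begin{proof}
Constants may now depend on $E\coloneqq E_j$, on $a_j$ and on the earlier stages. Let $n\to\infty$ along a subsequence that realises \eqref{eq:toofast}, and write $\pi=\pi_n$, $\lambda=\lambda_n$,
\[
\delta\coloneqq a_jh^\alpha,\qquad\kappa\coloneqq a_jh^\gamma .
\]
Choose dyadic $h=h_n$ such that $hn^{1/(2\alpha+d-4\gamma)}\to0$ sufficiently slowly. Since $6\gamma<d$ and $\alpha>2\gamma\vee(1+\gamma)$, we then have
\begin{equation}\label{eq:scales}
t_n+n^{-1}=o(\kappa^2\delta^2),\qquad n\delta^2=o(\kappa^4h^{-d}),\qquad\delta=o(\kappa^2),\qquad\delta/h=o(\kappa).
\end{equation}
Let $\ell=\ell_n\to\infty$ so slowly that \eqref{eq:scales} remains true when the left-hand sides are multiplied by any fixed power of $\ell$.

\emph{Step 1: two coupled samples.} Let the $\omega_Q$ be independent uniform signs. Given $\omega$, draw $\X_1,\dots,\X_n$ from $q_j$ and independent errors $\eps_i\sim\mathrm N(0,\sigma_0^2)$. Define
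\[
F_0(x)\coloneqq f_{j-1}(u),\qquad F_1(x)\coloneqq F_0(x)+\delta\sum_Q\omega_Qb_Q(u),\qquad F_2(x)\coloneqq F_0(x)+\kappa\delta\,b_E(u)w(v).
\]
For $k=1,2$ let $\hat\rho_k$ be the Gibbs posterior computed from $(\X_i,F_k(\X_i)+\eps_i)_{i\le n}$, and let $\Delta_k$ be the corresponding version of $\Delta$. Given $\omega$, the first sample is drawn from $\P_j$. It suffices to show that
\begin{equation}\label{eq:goal}
\hat\rho_1(d(H)\le d)\to0\qquad\text{in probability}.
\end{equation}
Indeed, the average of $\P_j(\hat d\le d)$ over $\omega$ then tends to zero, so some $\omega$ is as required.

Let $\|\cdot\|$ be the norm of $L^2([0,1]^p)$. Consider the deterministic sets
\[
\cU\coloneqq\{H:\|H-F_0\|\le\ell\delta\},\qquad\cU_1\coloneqq\{H\in\cU:d(H)\le d\},\qquad\cU_2\coloneqq\{H:\|H-F_2\|\le\kappa\delta/\ell\}.
\]
For large $n$ we have $\cU_2\subseteq\cU$. On the unit cube, $F_2$ equals
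\[
\Pi\big(f_{j-1}\otimes\chi_0+\kappa\delta\,b_E\otimes(2\chi_1-\chi_0)\big)(u,v).
\]
By \eqref{eq:small}, this link function lies in $\mathcal F_{d+1,M}(C)$ for a fixed $M$ and large $n$. So one fixed model has approximation error $0$ for the second sample and $O(\delta^2)$ for the first. The oracle rate, the bound $q_j\ge1/2$ and \eqref{eq:scales} now give
\begin{equation}\label{eq:localised}
\hat\rho_1(\cU)\to1\qquad\text{and}\qquad\hat\rho_2(\cU_2)\to1\qquad\text{in probability}.
\end{equation}
In particular, $\pi(\cU)>0$. Expanding the squares in the two empirical risks shows that
\begin{equation}\label{eq:tilt}
\frac{\mathrm d\hat\rho_1}{\mathrm d\hat\rho_2}(H)\propto\exp\big(2\lambda T(H)\big),\qquad T(H)\coloneqq\langle H-F_0,F_1-F_2\rangle_n .
\end{equation}
We will show that this tilt favours $\cU_2$ over $\cU_1$.

The difference $F_1-F_2$ is $O(\delta)$ and vanishes unless $u\in E$. For $u\in E$ we have $F_0=0$ and $q_{j-1}=1$. Multiplying out $(F_1-F_2)q_j$ and using $\omega_Q^2=1$, we obtain for $H\in\cU$
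\begin{equation}\label{eq:mean}
\E[T(H)\mid\omega]=m(H)+\sum_Q\omega_Qc_Q(H),
\end{equation}
where, with $W\coloneqq\sum_Qb_Q\tilde b_Q-b_E$,
\[
m(H)\coloneqq\kappa\delta\int H(x)W(u)w(v)\dd x,\qquad c_Q(H)\coloneqq\delta\int H\,\big(b_Q-\kappa^2w^2b_E\tilde b_Q\big)\dd x .
\]

\emph{Step 2: $m$ separates $\cU_1$ from $\cU_2$.} As $h\to0$, the continuity of $b_E$ and \eqref{eq:bumps} yield
\[
\int b_EW\to\int b_E\int b\tilde b-\int b_E^2=\int b_E^2>0.
\]
Hence $m_0\coloneqq m(F_2)=\frac13\kappa^2\delta^2\int b_EW$ is positive and of exact order $\kappa^2\delta^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:m2}
m(H)=(1+o(1))\,m_0\qquad\text{uniformly on }\cU_2 .
\end{equation}

Now let $H=f(\Theta\,\cdot)\in\cU_1$. Since $\Theta$ has at most $d$ rows, its kernel contains a vector $e=(e_u,e_v,0)$ with $\|e\|_\infty=1$. Let $\zeta\in C^1([0,1]^d)$ vanish on the boundary. Then $\zeta(u)v(1-v)$ vanishes on the boundary of $[0,1]^{d+1}$, and $H$ is constant on lines parallel to $e$. Integrating the derivative of $\zeta(u)v(1-v)$ in direction $e$ along these lines, Fubini's theorem gives
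\begin{equation}\label{eq:parts}
e_v\int H(x)\zeta(u)w(v)\dd x=\int H(x)\,e_u^\top\nabla\zeta(u)\,v(1-v)\dd x .
\end{equation}
This requires no regularity of $f$.

First take $\zeta(u)=u_i\zeta_0(u)$, where $\zeta_0$ is smooth, supported in $E_0$ and equal to one near the support of $b_{E_0}$. Replacing $H$ by $F_0$ changes both sides of \eqref{eq:parts} by $O(\ell\delta)$. The left-hand side becomes $0$ and the right-hand side becomes $e_{u,i}\,a_0\int b_{E_0}/6$. Thus $\|e_u\|_\infty=O(\ell\delta)$, and so $|e_v|=1$ for large $n$.

Next take $\zeta=W$. Its gradient is $O(1/h)$ and is supported in $E$, where $H=H-F_0$. With \eqref{eq:scales} we conclude that
\begin{equation}\label{eq:m1}
|m(H)|\le c\,\kappa\delta\cdot\ell\delta\cdot h^{-1}\cdot\ell\delta=o(m_0)\qquad\text{uniformly on }\cU_1 .
\end{equation}
In particular, $\cU_1\cap\cU_2=\emptyset$ for large $n$.

\emph{Step 3: neither posterior learns the signs.} Define the random set
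\[
\cT\coloneqq\{H\in\cU:|T(H)-m(H)|\le m_0/4\}.
\]
It depends on $\omega$ and the design, but not on the errors. We claim that
\begin{equation}\label{eq:typical}
\hat\rho_k(\cU\setminus\cT)\to0\qquad\text{in probability},\quad k=1,2 .
\end{equation}
Fix $H\in\cU$. Put $g\coloneqq H-F_0$ and $\bar g\coloneqq g\mathbf 1_{\{|g|\le B\}}$ with a constant $B\ge1$. For uniformly bounded priors, we take $B$ so large that $\bar g=g$. By \eqref{eq:mean}, $T(H)-m(H)$ is the sum of three terms.

The first is $\sum_Q\omega_Qc_Q(H)$. The Cauchy--Schwarz inequality on each cube gives $\sum_Qc_Q(H)^2\le c\ell^2\delta^4h^d$. By Hoeffding's inequality, this term exceeds $m_0/12$ in modulus with probability at most $2\exp(-c\kappa^4h^{-d}/\ell^2)$.

The second is $\langle\bar g,F_1-F_2\rangle_n$, centred given $\omega$. Its summands are $O(\delta)$ and have variance $O(\ell^2\delta^4)$. By Bernstein's inequality, it exceeds $m_0/12$ in modulus with probability at most $2\exp(-cn\min\{\kappa^4/\ell^2,\kappa^2\delta\})$. By \eqref{eq:scales}, these two probabilities add up to at most $4\exp(-\ell^4n\delta^2)$ for large $n$.

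The third is $\langle g-\bar g,F_1-F_2\rangle_n$, centred given $\omega$. It vanishes for bounded priors. In general $|g-\bar g|\le g^2$, so this term is $O(\ell^4\delta^3)=o(m_0)$ outside the event $\Omega_H\coloneqq\{\|g\|_n>\ell^2\delta\}$. Markov's inequality gives $\P(\Omega_H)\le2\ell^{-2}$. On $\Omega_H$ we have $\|H-F_k\|_n\ge\ell^2\delta/2$ for large $n$.

Put $\theta\coloneqq1-2\Lambda\sigma_0^2\ge0$. Integrating out the Gaussian errors gives
\[
\E\big[\e^{-\lambda\Delta_k(H)}\bigm|\omega,\X_1,\dots,\X_n\big]\le\exp\big(-\theta\lambda\|H-F_k\|_n^2\big)\le1 .
\]
Therefore, by Fubini's theorem,
\[
\frac{\e^{\lambda\ell^3\delta^2}}{\pi(\cU)}\,\E\int_{\cU\setminus\cT}\e^{-\lambda\Delta_k}\dd\pi\le4\e^{-(\ell-\Lambda)\ell^3n\delta^2}+2\ell^{-2}\e^{-(\theta\ell/4-1)\lambda\ell^3\delta^2}.
\]
The last summand is absent for bounded priors, and otherwise $\theta>0$. Since $n\delta^2\to\infty$, the bound tends to zero.

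On the other hand, the excess risk on $\cU$ is at most $c\ell^2\delta^2$ for both samples. Lemma~\ref{lem:posterior}(a), applied given $\omega$, shows that $\int\e^{-\lambda\Delta_k}\dd\pi\ge\pi(\cU)\e^{-\lambda\ell^3\delta^2}$ with probability $1-O(1/\ell)$. This proves \eqref{eq:typical}.

\emph{Step 4: comparison.} By \eqref{eq:m2} and \eqref{eq:m1}, for large $n$ we have $T\le m_0/2$ on $\cU_1\cap\cT$ and $T\ge m_0/2$ on $\cU_2\cap\cT$. Hence \eqref{eq:tilt} implies
\[
\hat\rho_1(\cU_1\cap\cT)\,\hat\rho_2(\cU_2\cap\cT)\le\hat\rho_2(\cU_1\cap\cT)\,\hat\rho_1(\cU_2\cap\cT)\le1-\hat\rho_2(\cU_2).
\]
By \eqref{eq:localised} and \eqref{eq:typical}, the right-hand side tends to zero and $\hat\rho_2(\cU_2\cap\cT)$ tends to one. Consequently,
\[
\hat\rho_1(d(H)\le d)\le1-\hat\rho_1(\cU)+\hat\rho_1(\cU\setminus\cT)+\hat\rho_1(\cU_1\cap\cT)\to0
\]
in probability, which is \eqref{eq:goal}.
\end{proof}

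We start with $k_1=2$ and apply Lemma~\ref{lem:step} for $j=1,2,\dots$. After stage $j$ we choose $k_{j+1}>k_j$ with $n_j2^{1-k_{j+1}}\le1/j$. The limits $f^*\coloneqq\lim f_j$ and $q\coloneqq\lim q_j$ exist and obey the bounds in \eqref{eq:small}. Let $\P$ be the associated distribution, with $\Theta^*x=u$.

The distributions $\P$ and $\P_j$ differ only where $u\in[0,2^{1-k_{j+1}}]^d$, and $u$ is uniform under both. Samples of size $n_j$ are thus at total variation distance at most $1/j$. Hence $\P(\hat d\le d)\le2/j$ at sample size $n_j$.

It remains to check that the active dimension of $\P$ is $d$. Suppose that $f^*(u)=f(\Theta x)$ almost everywhere, where $\Theta$ has fewer than $d$ rows. Then the kernel of $\Theta$ contains some $e=(e_u,0,0)\ne0$. But \eqref{eq:parts} with $\zeta=u_i\zeta_0$ gives $e_{u,i}=0$ for all $i$, a contradiction. Thus $\P\in\mathcal P_d^\alpha(\xi)$.\hfill\qed

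\subsection{Proof of Theorem~\ref{thm:sharp}}

Necessity is Theorem~\ref{thm:main} with $\gamma=0$. For sufficiency we may assume $t_n=n^{-2\alpha/(2\alpha+d^*)}$. By \eqref{eq:entropy} and the Lipschitz property, the functions $f(\Theta\,\cdot)$ with $f\in\mathcal H^\alpha_{d^*}(\xi)$ and $\Theta\in[-1,1]^{d^*\times p}$ have a uniform $\sqrt{t_n}$-net of at most $\e^{cnt_n}$ triplets of dimension $d^*$. Clip its elements at $\pm C$, and let $\nu_n$ be the uniform distribution on the result. Take $\lambda_n=\lambda^\circ$ and
\[
\pi_n\coloneqq(1-\e^{-Ant_n})\,\nu_n+\e^{-Ant_n}\pi^\circ
\]
with a constant $A>0$. By \eqref{eq:mass} and Lemma~\ref{lem:posterior}(c), the Gibbs estimator has oracle rate $t_n$.

For a distribution in $\mathcal P^\alpha_{d^*}(\xi)$, apply Lemma~\ref{lem:posterior}(b) with $r=t_n$ and with $\cU$ consisting of a net point closest to $F$. Since $\pi_n(d(H)\ne d^*)\le\e^{-Ant_n}$, we get
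\[
\P(\hat d\ne d^*)\le\frac c{nt_n}+\e^{(c-A)nt_n}
\]
for large $n$, with $c$ independent of $A$. This tends to zero if $A>c$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Let $\mathcal W$ be the finite-dimensional space of restrictions of univariate elements of $V_0$ to $[-1,1]$. By the refinement equation, $Sg\coloneqq g(\cdot/2)$ maps $\mathcal W$ into itself. Let $\mu$ be the smallest modulus of a non-zero eigenvalue of $S$. Constants lie in $\mathcal W$, so $\mu\le1$. Choose $k$ with $2^{-k}<\mu^D$. For $d\le D$, the eigenvalues of $S^{\otimes d}$ are products of $d$ eigenvalues of $S$. Its characteristic polynomial $P_d(y)=\sum_ic_iy^i$ therefore satisfies $P_d(2^{-k})\ne0$.

Let $e_1$ be the first coordinate vector. On the unit cube, $F$ is represented by the link $a\Pi(\chi_1^{\otimes k})$ and the matrix with $k$ rows equal to $e_1^\top$. For small $a$, this link lies in $\mathcal F_{k,0}(C)$. Hence \eqref{eq:mass} and Lemma~\ref{lem:posterior}(b) with $r=\log(n)/n$ give
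\begin{equation}\label{eq:polybound}
\P(\hat d\le D)\le o(1)+n^c\Big(\e^{-\lambda^\circ/(2\sqrt n)}+\pi^\circ\big(d(H)\le D,\ \cE(H)\le n^{-1/2}\big)\Big).
\end{equation}

Consider $H=f(\Theta\,\cdot)$ with $d\le D$, unit rows and $f\in\mathcal F_{d,M}(C+1)\subseteq V_{M+1}$. The restriction of $f(2^{-M-1}\cdot)$ to $[-1,1]^d$ belongs to $\mathcal W^{\otimes d}$. We apply the Cayley--Hamilton theorem to it and evaluate at $\Theta e_1\in[-1,1]^d$. This yields
\[
\sum_ic_iH(2^{-M-1-i}e_1)=0,\qquad\text{whereas}\qquad\sum_ic_iF(2^{-M-1-i}e_1)=a2^{-(M+1)k}P_d(2^{-k}).
\]
So $|H-F|\ge c2^{-Mk}$ at some point of $[0,1]^p$. The Lipschitz constant of $H-F$ is bounded independently of $M$, and hence $\cE(H)\ge c2^{-Mk(p+2)}$. For large $n$, the inequality $\cE(H)\le n^{-1/2}$ therefore implies $2^M\ge n^{c_1}$ for some $c_1>0$. As $F\ne0$, it also implies $\|f\|_\infty\ge c$.

Given $d$ and $M$, the variables $y_l\coloneqq L^d2^{l_1(d/2+1)}|\beta_l|/(C+1)$ are uniformly distributed under $\pi^\circ$ on the simplex $\{y\ge0,\sum_ly_l\le1\}$. Its dimension is $J=|\mathcal Z_M^d|\ge2^M$, and each $y_l$ exceeds $s\in(0,1)$ with probability $(1-s)^J$. At any point only boundedly many $\Psi_l$ of each level are non-zero, so $\|f\|_\infty\le c\max_ly_l$. For some fixed $s\in(0,1)$, the prior probability in \eqref{eq:polybound} is thus at most $\sup_{J\ge n^{c_1}}J(1-s)^J$. This decays faster than any power of $n$.\hfill\qed

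\subsection{Proof of Theorem~\ref{thm:projection}}

With $s\coloneqq\lfloor nt/\log(pn)\rfloor\ge1$, there are at most $p(3p^4n^2)^s\le\e^{7nt}$ candidates. Given $\hat F$ and the covariates, they are deterministic. We use three deviation bounds, each at level $x=10nt$. The first is Bernstein's inequality for the errors, conditionally on $\hat F$ and the covariates. The second is Lemma~\ref{lem:norms}, applied for each $(d,\Theta)$ to the differences between $F$ and the clipped functions $g(\Theta\,\cdot)$, $g\in\mathcal G_d$. The third is Bernstein's inequality for $\|\hat F-F\|_n^2$. Outside an event of probability at most $4\e^{-3nt}\le\e^{-nt}$, all candidates $G$ then satisfy
\begin{gather}
2|\langle\eps,G-\hat F\rangle_n|\le c_1\sqrt t\,\|G-\hat F\|_n+c_1t,\label{eq:noise}\\
\cE(G)\le(1+\tau)^3\|G-F\|_n^2+c_2t,\qquad\|\hat F-F\|_n^2\le(1+\tau)\cE(\hat F)+c_2t.\label{eq:transfer}
\end{gather}
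Here we assume without loss of generality that $\tau\le1$. The constant $c_1$ depends on $C,\Gamma,\sigma$, and $c_2$ depends on $C,\tau$. Set $\Xi_0\coloneqq2K^2+c_1+c_1^2/2$, and note that
\begin{equation}\label{eq:diff}
R_n(G)-R_n(\hat F)=\|G-F\|_n^2-\|\hat F-F\|_n^2-2\langle\eps,G-\hat F\rangle_n .
\end{equation}

(a) If no candidate is accepted, there is nothing to prove. For an accepted $G$, put $y_1\coloneqq\|G-F\|_n$ and $y_2\coloneqq\|\hat F-F\|_n$. By \eqref{eq:accept}, \eqref{eq:noise} and \eqref{eq:diff},
\[
(y_1-y_2)(y_1+y_2)\le c_1\sqrt t\,(y_1+y_2)+(c_1+\Xi_0)t .
\]
Whether or not $y_1+y_2\le\sqrt t$, it follows that $y_1\le y_2+(2c_1+\Xi_0)\sqrt t$. Then \eqref{eq:transfer} gives $\cE(G)\le(1+\tau)^5\cE(\hat F)+ct$. The claim follows on renaming $\tau$.

(b) By \eqref{eq:entropy} and $d/(2+d/2)<2$, the number $\mathfrak c_d\coloneqq\mathfrak c(\mathcal H_d^{2+d/2}(1))$ is finite. Since $\mathfrak c(2\mathcal G)=4\mathfrak c(\mathcal G)$, we have $\xi_d^2\ge nt/(4\mathfrak c_d)$. Thus $f^*\in\mathcal G_d$ if $c_d\ge4\mathfrak c_d$. Rounding the entries of $\Theta^*$ towards zero gives a matrix $\Theta\in\mathcal M_d$. As $f^*$ is $c\xi$-Lipschitz, we have $\|f^*(\Theta\,\cdot)-F\|_n\le c\xi Kn^{-2}\le K\sqrt t$ for sufficiently large $c_d$.

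Let $\bar G$ be the candidate $G=G_{d,\Theta}$ before clipping. It is the projection of $\hat F$ onto a convex set containing $f^*(\Theta\,\cdot)$, so $\langle\hat F-\bar G,\bar G-f^*(\Theta\,\cdot)\rangle_n\ge0$. Hence
\begin{align*}
\|\hat F-F\|_n^2&\ge\|\bar G-F\|_n^2+\|\hat F-\bar G\|_n^2-2K\sqrt t\,\|\hat F-\bar G\|_n\\
&\ge\|\bar G-F\|_n^2+\tfrac12\|\hat F-\bar G\|_n^2-2K^2t .
\end{align*}
Clipping increases neither norm in the last line, so we may replace $\bar G$ by $G$ there. With \eqref{eq:noise} and \eqref{eq:diff} we obtain
\[
R_n(G)-R_n(\hat F)\le-\tfrac12\|G-\hat F\|_n^2+c_1\sqrt t\,\|G-\hat F\|_n+(2K^2+c_1)t\le\Xi_0t .
\]
Thus $G$ is accepted, and $\tilde d\le d$.\hfill\qed

\subsection{Proof of Corollary~\ref{cor}}

The oracle rate follows from \eqref{eq:oracle} and Theorem~\ref{thm:projection}(a). Fix a distribution in $\mathcal P^\alpha_{d^*}(\xi)$. Since $\|\Theta^*\|_0\le p^2$ and $nt\to\infty$, part (b) gives $\P(\tilde d\le d^*)\to1$. The truncations of $f^*$ lie in $\mathcal F_{d^*,M}(C)$ and converge uniformly as $M\to\infty$. Hence $\cE(\tilde F)\to0$ in probability.

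It remains to show that $\inf\{\cE(H):d(H)<d^*\}>0$ when $d^*\ge2$. We may restrict the infimum to links with $|f|\le C$, and to matrices consisting of the first $d^*-1$ rows of an orthogonal matrix $O$. Let $q$ be the design density and $y'\coloneqq(y_1,\dots,y_{d^*-1})$. Then
\[
\cE(H)=\int\Big(f(y')^2q(O^\top y)-2f(y')(Fq)(O^\top y)+(F^2q)(O^\top y)\Big)\dd y .
\]
The orthogonal group acts continuously on $L^1(\R^p)$, so this expression is continuous in $O$, uniformly in $f$. For fixed $O$ it is minimised by a conditional expectation. By compactness the infimum is attained, and it is positive by the definition of $d^*$.\hfill\qed

\subsection{Proofs of auxiliary lemmata}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
Let $\bar\Delta\coloneqq\pi(\cU)^{-1}\int_{\cU}\Delta\dd\pi$. Jensen's inequality gives $\int\e^{-\lambda\Delta}\dd\pi\ge\pi(\cU)\e^{-\lambda\bar\Delta}$. Since $\E|\bar\Delta|\le r+2\sigma\sqrt{r/n}\le(1+2\sigma)r$, part (a) follows from Markov's inequality.

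In (b), $\bar\Delta$ is an average of $n$ i.i.d.\ variables with mean at most $r$ and second moment at most $((2C+1)^2+4\sigma^2)r$. Chebyshev's inequality gives $\P(\bar\Delta>2r)\le c/(nr)$. To bound the numerator of $\hat\rho(\mathcal A)$, put $\mu\coloneqq\lambda^\circ/n$ and $g\coloneqq(H-F)(\X)$. The moment condition and the choice of $\lambda^\circ$ yield
\[
\E\big[\e^{-\mu g^2+2\mu\eps g}\bigm|\X\big]\le\exp\Big(-\mu g^2+\frac{2\mu^2\sigma^2g^2}{1-2\mu\Gamma(2C+1)}\Big)\le\e^{-3\mu g^2/4}\le1-\frac{\mu g^2}2,
\]
where the last step uses $\mu g^2\le1/2$. Thus $\E[\e^{-\lambda\Delta(H)}]\le\e^{-\lambda\cE(H)/2}$, and (b) follows from Fubini's theorem.

For (c), let $H^*$ attain $\cE^*_{d,I,M}$. Apply (b) with $\cU=\{\|H-H^*\|_\infty^2\le t_n\}$, $r=2(\cE^*_{d,I,M}+t_n)$ and $\mathcal A=\{\cE>Ar\}$. The resulting bound is at most $c/(nt_n)+\exp((2-A/2)\lambda^\circ r+cnt_n)$. For large $A$, it tends to zero uniformly in the distribution.
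\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
Let $s_k\coloneqq2^{-k}\big(B\vee(2+2/\tau)\big)$. For $k\ge1$ and $y\ge0$ put $\varphi_k(y)\coloneqq\big((y^2\wedge s_{k-1}^2)-s_k^2\big)_+$. These functions are non-decreasing, and $\sum_{k\ge1}\varphi_k(y)=y^2\wedge s_0^2$. For $g\in\mathcal D$, let $g_k$ be a closest element of a minimal $2^{-k}$-net and set $Z_k\coloneqq\varphi_k(|g_k|+2^{-k})$. Then
\begin{equation}\label{eq:sandwich}
\varphi_k(|g|)\le Z_k\le\varphi_k(|g|+2^{1-k})\le\varphi_k\big((1+\tau)|g|\big).
\end{equation}
For the last inequality, note that its left-hand side vanishes unless $|g|+2^{1-k}>s_k$, in which case $2^{1-k}\le\tau|g|$.

For $0\le Z\le s_{k-1}^2$, the lower tail bound for non-negative variables states that
\[
\E[Z(\X)]-\frac1n\sum_iZ(\X_i)\le\big(2s_{k-1}^2\E[Z(\X)]\,x_k/n\big)^{1/2}
\]
with probability at least $1-\e^{-x_k}$. By Young's inequality this implies
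\[
\E[Z(\X)]\le\frac{1+\tau}n\sum_iZ(\X_i)+\frac{2s_{k-1}^2x_k}{\tau n}.
\]
Take $x_k\coloneqq\log\mathcal N(\mathcal D,2^{-k})+k+x$. With probability at least $1-\e^{-x}$, the last display then holds for all $k\ge1$ and all possible $Z=Z_k$. Summing over $k$ and using \eqref{eq:sandwich} proves the claim.
\end{proof}

\end{document}
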